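# A Closed-Form Maximum Bias Curve for Polynomial-Time Scatter Estimation, with a Matching Statistical Query Lower Bound for $p^2\ll n\ll p^4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The breakdown point tells us when the bias of a scatter estimator is finite, but not how large it is. We study the smallest bias that can be guaranteed at a feasible computational cost. The data are $n$ observations from a centered $p$-dimensional elliptical distribution, together with added outliers that form a fraction $\varepsilon$ of the total. Bias is the Riemannian distance between shape matrices, and $p\to\infty$. For $n\gg p^2$, $\varepsilon<1/3$ and any fixed $\delta>0$, we construct a randomized polynomial-time estimator whose bias is at most $b^*(\varepsilon)+\delta$, where
$$
b^*(\varepsilon)=\log\frac{\sqrt{3/2}-\sqrt{1-\varepsilon}}{\sqrt{3/2}-1/\sqrt{1-\varepsilon}} .
$$
For $n\le p^{\theta}$ with $\theta<4$, no statistical query estimator with polynomially many queries improves on $b^*(\varepsilon)$, even for normal data with four clusters of outliers. The same holds for all polynomial-time estimators under a hardness conjecture for non-Gaussian component analysis. Without computational restrictions, a strictly smaller bias is attainable.

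## 1 Introduction

Principal component analysis, discriminant analysis and outlier detection all require a scatter matrix $V$, or its inverse, the precision structure, up to a scalar factor. The $M$-estimators of Maronna and Tyler [19, 27] are easy to compute, but their breakdown points are at most $1/p$. Classical high-breakdown estimators are expensive when $p$ is large. Shrinkage toward the identity has been studied as a way around this difficulty [28].

Nikai, Goto and Tsukuda [22] found that a few clustered outliers ruin Tyler's estimator in moderately high dimension. They attributed the failure to the precision structure, proposed shrinking it, and bounded the additive breakdown point of the resulting estimator. Their work leads to a quantitative question. At a given outlier ratio, how accurate can a computationally feasible estimator be, and are clustered outliers really the worst case?

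The classical measure of accuracy under contamination is the maximum bias curve. Huber [12] showed that the median minimizes it for univariate location. For scatter, Adrover [1] solved the minimax problem within the class of $M$-estimators. Projection and depth methods [20, 4] have dimension-free bias, but no polynomial-time algorithms are known for them.

Polynomial-time estimators with dimension-free error begin with Diakonikolas et al. [6]. For normal data and small $\varepsilon$, an error $O(\varepsilon)$ is attainable under additive contamination [7]. Ivkov and Kothari [13] obtain a bounded error for any fixed outlier ratio, with a sample size that is a large power of $p$. For elliptical data, Novikov [23] obtains an error $O(\varepsilon\log(1/\varepsilon))$ under replacement contamination, assuming small $\varepsilon$ and a lower bound on the effective rank. Computational lower bounds are given in [9, 10]. To our knowledge, none of these results determines the optimal error at a fixed $\varepsilon>0$.

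We obtain the following results for a known center and added outliers, as $p\to\infty$.

1. If $n\gg p^2$ and $\varepsilon<1/3$, a polynomial-time estimator comes arbitrarily close to the curve $b^*(\varepsilon)$, for every $V$ and every radial distribution (Theorem 4.1).
2. If $n\le p^\theta$ with $\theta<4$, the curve cannot be improved with polynomially many statistical queries (Theorem 4.2). Under the conjecture stated as Condition 2.1, it is the exact minimax bias of polynomial-time estimators for sample sizes $p^\theta$ with $2<\theta<4$ (Corollary 4.1).
3. If $n\gg p^2$ and $0<\varepsilon<1/3$, an estimator with unrestricted running time does strictly better (Proposition 4.1).

The least favorable contamination consists of four clusters that conceal one large eigenvalue of the precision structure. This supports the diagnosis in [22].

The main difficulty is the upper bound. An adversary can use some outliers to distort directions in which the distortion is detectable, and the rest to distort directions in which it is not. We show that no such division beats using all of them in one undetectable direction.

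Several ingredients are borrowed. Filtering is due to [6]. Isolating a few exceptional directions and treating them by exhaustive search comes from [7]. Enlarging a subspace by means of conditional moments is used in [5]. The likelihood comparisons follow Yatracos [29], and the centering argument is that of Jung's theorem in nonpositive curvature [16]. The lower bound uses the hidden-direction construction of [9]. The quantity $\Lambda$ of Section 4 generalizes the reciprocal of the Christoffel function, whose relevance to outlier removal is discussed in [17].

Section 2 formulates the problem and Section 3 describes the estimator. Section 4 states the results, Section 5 proves them, and Section 6 lists their limitations.

*Notations:* Let $\mathcal S^p_{++}$ be the positive definite cone. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm nuc}$ for the Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_p$, and $\operatorname{cond}=\lambda_1/\lambda_p$. The logarithmic mean is $L(x,y)=\int_0^1x^ty^{1-t}dt$.

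## 2 Preliminaries

### 2.1 Formulation of the problem

The clean observations are independent copies of $RV^{1/2}U$. Here $U$ is uniform on the unit sphere, $R>0$ is independent of $U$ with an arbitrary unknown law, and $\det V=1$. We observe $z_1,\dots,z_N$, consisting of $n$ clean points and $m=N-n$ outliers, and put $\varepsilon_m=m/N$. The outliers and the ordering may depend on the clean sample, but not on the internal randomness of the estimator. Zero vectors are replaced by a fixed nonzero vector.

### 2.2 Maximum bias

Estimates are normalized to determinant one. We use the discrepancy
$$
d(V_1,V_2)=\|\log(V_1^{-1/2}V_2V_1^{-1/2})\|_{\rm F},
$$
which is one of those considered in [22, 28]. It is a congruence-invariant Riemannian distance of nonpositive curvature [2, Chapter 6]. In particular:

- $d(e^X,e^Y)\ge\|X-Y\|_{\rm F}$;
- $d(V,\cdot)$ is convex along geodesics, whose midpoints are matrix geometric means;
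- projection onto a closed ball does not increase distances.

Rescaling both arguments to determinant one does not increase $d$ either.

The *asymptotic maximum bias* of a sequence of estimators is the infimum of all $b_0$ such that $\sup P\{d(V,\hat V)>b_0\}\to0$ as $p\to\infty$. The supremum is over i.i.d. samples of size $N$ from laws $(1-\varepsilon)P_0+\varepsilon P_1$, with $P_0$ elliptical as above and $P_1$ arbitrary.

Put $\omega=\sqrt{3/2}$ and $u_*=\log(3/2)$, and define
$$
b(u)=\log\frac{\omega-e^{-u/2}}{\omega-e^{u/2}}\quad(0\le u<u_*),\qquad
r(w)=2\sqrt2\,\operatorname{artanh}\Big\{\frac{21}{16}(e^w-1)\Big\}.
$$
Then $b^*(\varepsilon)=b(-\log(1-\varepsilon))$ for $\varepsilon<1/3$. We set $b^*(\varepsilon)=\infty$ for $\varepsilon\ge1/3$. The function $r$ has nonnegative Taylor coefficients and is finite on a neighborhood of $[0,u_*]$.

### 2.3 Computational restrictions

Running time counts operations on real numbers, with spectral decompositions charged at cubic cost. An estimator is *polynomial-time* if, with probability tending to one, it stops in time polynomial in $N$, $p$ and $\log\operatorname{cond}V$.

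A *statistical query estimator* with sample parameter $N$ accesses the data law $P$ only through adaptively chosen functions $f:\mathbb R^p\to[0,1]$. For each function it receives some number within $\max\{1/N,\sqrt{e(1-e)/N}\}$ of $e=\mathrm E_Pf$ [11]. This models procedures built from sample averages, such as reweighting iterations.

For a univariate law $F$ and a unit vector $v$, let $P_v^F$ have marginal $F$ along $v$ and an independent standard normal component on $v^\perp$.

**Condition 2.1.** Let $F$ be any finite mixture of nondegenerate normal laws whose first seven moments are those of $\mathcal N(0,1)$, and let $\theta<4$. No randomized polynomial-time algorithm, given $\lceil p^\theta\rceil$ observations from $P^F_v$ with $v$ uniform, returns a unit vector $\hat v$ with $|\hat v^\top v|\to1$ in probability.

This is an unproved conjecture. It is supported by statistical query, low-degree and sum-of-squares lower bounds [9, 18, 10], although such evidence is not infallible [14]. We use it only in Corollary 4.1.

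## 3 Proposed method

With $N\gg p^2$ observations, moments up to order four can be examined in all directions at once. The full distribution can be examined only for a bounded number of statistics. The estimator uses the first kind of examination to choose the statistics for the second.

### 3.1 A filter

Let $\xi_1,\dots,\xi_N$ be points of a Euclidean space, and let $\mathcal A$ be a compact subset of that space. Start with weights $\pi_i=1$. In each round, compute $T=N^{-1}\sum_i\pi_i\xi_i$ and a maximizer $A\in\mathcal A$ of $\langle A,T\rangle$. Stop if $\langle A,T\rangle\le0$. Otherwise multiply each positive $\pi_i$ by
$$
1-|\langle A,\xi_i\rangle|\big/\max_{j:\pi_j>0}|\langle A,\xi_j\rangle| .
$$
Each update annuls a weight, so there are at most $N+1$ rounds.

### 3.2 Refinement of a rough standardization

Define the symmetric Hermite tensors $H_j$ by $e^{t^\top h-\|t\|^2/2}=\sum_j\langle H_j(h),t^{\otimes j}\rangle/j!$. We regard $H_1,\dots,H_4$ as matrices of sizes $p\times1$, $1\times p^2$, $p\times p^2$ and $p^2\times p^2$.

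The input is $y_1,\dots,y_N\in\mathbb R^p$, with parameters $K\ge1$ and small $\eta>0$. Put
$$
\iota=\eta^8,\qquad \nu=\eta^{-1/4},\qquad k=\lceil\eta^{-6}\rceil .
$$
There are $t_0$ levels, where $t_0$ is the least power of two exceeding $\eta^{-3}$. The state consists of a subspace $W$ and a linear space $\mathcal D$ of symmetric matrices supported on $W^\perp$, with
$$
\|D\|\le\iota\|D\|_{\rm F}\qquad(D\in\mathcal D).\tag{1}
$$
Both spaces are initially zero. Write $y=(x,h)\in W\oplus W^\perp$. Each level has three steps.

**Step 1 (fitting).** Give $\mathcal S_{++}(W)\times\mathcal D$ the metric $\rho$ with $\rho^2=d(S,S')^2+\|D-D'\|_{\rm F}^2$. Take a finite $\eta$-net of the ball of radius $K^2$ about $(I,0)$.

A candidate $\theta$ consists of a net point $e_\theta=(S_\theta,D_\theta)$ and a number $w_\theta\in\eta\mathbb Z\cap[0,u_*)$. Let $f_\theta$ be $e^{-w_\theta}$ times the density of $\mathcal N(0,S_\theta\oplus e^{D_\theta})$. Define the tests
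$$
\varphi_{\theta\theta'}=f_\theta^\nu/(f_\theta^\nu+f_{\theta'}^\nu).
$$
Accept $\theta$ if
$$
\int\varphi_{\theta\theta'}f_\the\leq N^{-1}\sum_i\varphi_{\theta\theta'}(y_i)+1/\nu\quad\text{for all }\theta'.
$$
It suffices to evaluate the integrals to accuracy $\eta$, which we do by averaging over the simulated vectors $g_i'$ of Subsection 3.3. Let $(\hat S,\hat D)$ be a net point $e$ minimizing
$$
\max_{\theta\text{ accepted}}\{\rho(e,e_\theta)^2-r(w_\theta)^2\}.\tag{2}
$$
The estimate at this level is $\hat S\oplus e^{\hat D}$, or $I$ if no candidate is accepted.

**Step 2 (conditional moments).** Take finitely many Lipschitz functions $\psi_c\ge0$ on $W$, each supported within distance $\eta$ of a point $x_c$. Choose them so that $\sum_c\psi_c\le1$, with equality on $\{\|x\|^2\le\eta^{-2}\dim W\}$. For each test $\varphi$, run the filter on
$$
\xi_i=\big(\varphi(y_i)\psi_c(x_i)H_j(h_i)\big)_{c,\ 1\le j\le4}.
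$$
Here $\mathcal A$ consists of the families $(A_{cj})$ whose members have rank at most $k$ and Frobenius norm at most one. The maximum of $\langle A,T\rangle$ is then $\sum_{c,j}\|T^{(k)}_{cj}\|_{\rm F}$, where $T^{(k)}_{cj}$ is a best rank-$k$ approximation of $T_{cj}$.

Stop the filter as soon as this maximum is at most $\eta^{-2}$. Collect the vectors $T_{c1}$, and the rows of $T_{cj}^{(k)}$ for $j=2,3,4$. These rows are symmetric matrices supported on $W^\perp$.

**Step 3 (enlargement).** Let $\mathcal F$ be the span of $\mathcal D$ and the collected matrices, with orthonormal basis $F_1,\dots,F_l$. Let $W^+$ be spanned by $W$, the collected vectors, and the eigenvectors of the $F_i$ whose eigenvalues exceed $\iota^2/l$ in modulus. If $\Pi$ is the projection onto $(W^+)^\perp$, then
$$
\|\Pi F\Pi\|\le\iota^2\|F\|_{\rm F}\qquad(F\in\mathcal F).\tag{3}
$$
Let $\mathcal D^+$ be spanned by the left singular vectors of the map $F\mapsto\Pi F\Pi$ on $\mathcal F$ with singular value at least $\iota$. Then $\mathcal D^+$ satisfies (1), and
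$$
\operatorname{dist}_{\rm F}(\Pi F\Pi,\mathcal D^+)\le\iota\|F\|_{\rm F}\qquad(F\in\mathcal F).\tag{4}
$$
The next state is $(W^+,\mathcal D^+)$.

Finally, combine the $t_0$ estimates by taking geometric means along a balanced binary tree, and call the result $\hat B$. The dimensions of $W$ and $\mathcal D$, and the numbers of candidates and of functions $\psi_c$, are bounded in terms of $K$ and $\eta$. The cost is therefore a constant times a fixed polynomial in $N$ and $p$.

### 3.3 Numerical algorithm

Fix $\bar\varepsilon<1/3$. The absolute constants $\tau,K_1,K_2$ are specified in Subsection 5.6. Put
$$
b_1=b^*(\bar\varepsilon)+1,\qquad \sigma_0=e^{-b_1}/2,\qquad K=\max(K_2,\sigma_0^{-2}).
$$
Draw once, independently for each $i$, a vector $g_i'\sim\mathcal N(0,I_p)$ and a chi variable $\chi_i$ with $p$ degrees of freedom. For the current precision structure $\Gamma^\top\Gamma$, put
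$$
\bar y_i=\sqrt p\,\frac{\Gamma z_i}{\|\Gamma z_i\|},\qquad
y_i^{\sigma}=\sqrt{1-\sigma^2}\,\chi_i\frac{\Gamma z_i}{\|\Gamma z_i\|}+\sigma g_i'.
$$
Start with $\Gamma=I$. To *update along $D$* means to replace $\Gamma$ by $(I-D/4)^{1/2}\Gamma$ and return to (a).

- **(a)** Run the filter on $\bar y_i\bar y_i^\top$ with $\mathcal A=\{vv^\top:\|v\|=1\}$. If the vector $v$ of some round has $\operatorname{med}_i(v^\top\bar y_i)^2>2\tau^2$, update along $vv^\top$.
- **(b)** Run the filter on $(\bar y_i\bar y_i^\top-I)^{\otimes2}$ with $\mathcal A=\{D^{\otimes2}:D=D^\top,\ \|D\|_{\rm F}=1\}$. If the matrix $D$ of some round, with either sign, has $\operatorname{med}_i\langle D,\bar y_i\bar y_i^\top-I\rangle>2\tau^2K_1+1$, update along it.
- **(c)** Apply the refinement to $(y_i^{\sigma_0})$. If $\lambda_p(\hat B)\le e^{-b_1}/2$, update along $-vv^\top$, where $v$ is a corresponding unit eigenvector.
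- **(d)** Apply the refinement to $(y_i^0)$. Return $\hat V\propto\Gamma^{-1}\hat B\Gamma^{-\top}$.

## 4 Robustness of the proposed estimator

Three lemmas about normal distributions explain the form of $b^*$. The first limits the distance between two normal components of one distribution.

**Lemma 4.1.** If $\phi_1,\phi_2$ are the densities of $\mathcal N(0,V_1)$ and $\mathcal N(0,V_2)$, then for all real $w_1,w_2$,
$$
\int\max(e^{-w_1}\phi_1,e^{-w_2}\phi_2)\ge e^{-(w_1+w_2)/2}\Big\{1+\frac{16}{21}\tanh\frac{d(V_1,V_2)}4\Big\}.
$$

In the next two lemmas, $x\sim\mathcal N(0,S)$ and $h\mid x\sim\mathcal N(Ax,C)$, with $S$ and $C$ positive definite of arbitrary sizes.

**Lemma 4.2.** If $S\succeq s_1I$ and $C\succeq s_2I$ with $s_1,s_2>0$, the covariance matrix $B$ of $(x,h)$ satisfies
$$
\|\log B\|_{\rm F}^2\le\|\log S\|_{\rm F}^2+\|\log C\|_{\rm F}^2+2\,\mathrm E\|Ax\|^2/L(s_1,s_2).
$$

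Define
$$
\Lambda(\mu,C)=\max_{q\ne0,\ \deg q\le2}\frac{\mathrm E_{\mathcal N(\mu,C)}q^2}{\mathrm E_{\mathcal N(0,I)}q^2}\ \ge1.
$$
A law with standard normal moments up to order four can contain $\mathcal N(\mu,C)$ with weight at most $1/\Lambda(\mu,C)$.

**Lemma 4.3.** Define $u$ by $b(u)=\|\log C\|_{\rm F}$.

1. For every $\mu$, we have $\Lambda(\mu,C)\ge e^u$.
2. If $\mathrm E\Lambda(Ax,C)\le e^{u+w}$ and $u+w<u_*$, then
$$
b(u)^2+r(w)^2+\frac{2\,\mathrm E\|Ax\|^2}{L(e^{-b(u)},e^{-r(w)})}\le b(u+w)^2 .
$$

The three terms on the left correspond to the undetected error, the error of the fitted part, and their interaction. Their sum is largest when $w=0$.

**Theorem 4.1.** Fix $\bar\varepsilon<1/3$ and $\delta>0$, and let $\eta$ be sufficiently small in terms of these two numbers. Let $p\to\infty$ and $n/p^2\to\infty$. With probability tending to one, uniformly in $V$, the radial law, and the outliers subject to $\varepsilon_m\le\bar\varepsilon$, the algorithm stops after at most $16p\log\operatorname{cond}V$ updates and
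$$
d(V,\hat V)\le b^*(\varepsilon_m)+\delta .
$$

The estimator uses $\bar\varepsilon$ but not $\varepsilon_m$, so one estimator attains the bound at all outlier ratios up to $\bar\varepsilon$.

**Theorem 4.2.** Let $0<\varepsilon<1$ and $0\le b_0<b^*(\varepsilon)$. There are $s\in(0,1)$ and a mixture $F_1$ of four nondegenerate normal laws such that $F=(1-\varepsilon)\mathcal N(0,s)+\varepsilon F_1$ has the first seven moments of $\mathcal N(0,1)$. Thus $P^F_v$ is an $\varepsilon$-contaminated normal law with shape
$$
V_v=s^{-1/p}\{I-(1-s)vv^\top\}.
$$
Call $\hat V$ *accurate* if $\|\log(V_v^{-1/2}\hat VV_v^{-1/2})\|\le b_0$. The law $F$ can be chosen so that the following hold as $p\to\infty$.

1. There is $c>0$ with the following property. If $N=o(p^4)$ and a statistical query estimator with sample parameter $N$ makes at most $\exp(cpN^{-1/4})$ queries, then for some $v$ and some valid answers it is accurate with probability $o(1)$.
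2. Suppose that an estimator based on $N$ observations from $P_v^F$ is accurate with probability $1-o(1)$, uniformly in $v$. Then $\lceil\log^2p\rceil$ runs of it on independent samples, with polynomial additional work, produce $\hat v$ with $|\hat v^\top v|\to1$ in probability.

**Corollary 4.1.** Let Condition 2.1 hold, and let $N=\lceil p^\theta\rceil$ with $2<\theta<4$. For every $\varepsilon\in(0,1)$, the infimum of the asymptotic maximum bias over all polynomial-time estimators equals $b^*(\varepsilon)$.

**Proposition 4.1.** If $N/p^2\to\infty$ and $0<\varepsilon<1/3$, the infimum of the asymptotic maximum bias over all estimators is at most $r(-\log(1-\varepsilon))$, which is strictly smaller than $b^*(\varepsilon)$.

**Remark 1.** Near zero, $b^*(\varepsilon)=(2+\sqrt6)\varepsilon+O(\varepsilon^2)$. The exponential of the bias bounds the factor by which the scatter in any direction is misjudged.

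| $\varepsilon$ | 0.03 | 0.1 | 0.2 | 0.3 |
|---|---|---|---|---|
| $e^{b^*(\varepsilon)}$ | 1.145 | 1.618 | 3.095 | 13.15 |
| Bound from Proposition 4.1 | 1.122 | 1.515 | 2.621 | 6.05 |

**Remark 2.** The upper bound controls all the log-eigenvalues $l_j$ of $V^{-1}\hat V$, while the proof of the lower bound uses only the largest. Corollary 4.1 therefore holds with the same value for the operator norm of the logarithm. It also holds, with value $f(b^*)$, for Stein's loss and its symmetrization. These are $\sum_jf(l_j)$ with $f(t)=e^t-1-t$ and $f(t)=2\cosh t-2$, and in both cases $f(t)\le t^2f(b)/b^2$ for $|t|\le b$.

## 5 Proofs

### 5.1 Proof of Lemma 4.1

Let $T$ be standard Cauchy. For $x,y>0$,
$$
\min(x,y)=\sqrt{xy}\,e^{-|\log(x/y)|/2}=\sqrt{xy}\ \mathrm E(x/y)^{\mathrm iT/2}.
$$
Write $d=d(V_1,V_2)$, and let $l_j$ be the log-eigenvalues of $V_1^{-1}V_2$. A normal integral gives
$$
\Big|\int\phi_1^{(1+\mathrm iT)/2}\phi_2^{(1-\mathrm iT)/2}\Big|
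=\prod_j\{1+(1+T^2)\sinh^2(l_j/2)\}^{-1/4}
\le\{1+(1+T^2)\sinh^2(d/2)\}^{-1/4}.
$$
For the inequality, note that $\prod(1+cx_j)\ge1+c\{\prod(1+x_j)-1\}$ when $c\ge1$ and $x_j\ge0$. Also $\prod\cosh(l_j/2)\ge\cosh(d/2)$, because $\log\cosh\sqrt t$ is concave.

Put $G(y)=\mathrm E\{1+(1+T^2)y^2\}^{-1/4}$. Since $\max(x,y)=x+y-\min(x,y)$, the integral in the lemma is at least $e^{-(w_1+w_2)/2}\{2-G(\sinh(d/2))\}$.

Differentiation cancels the Cauchy density, and a change of scale gives $G'(y)=-c_0(1+y^2)^{-3/4}$. As $G(0)=1$ and $G(\infty)=0$, we have $1/c_0=\frac12\mathrm B(\frac12,\frac14)=2.6220\ldots<21/8$. Using $\cosh t\le\cosh^4(t/2)$,
$$
1-G(\sinh(d/2))=c_0\int_0^{d/2}(\cosh t)^{-1/2}dt\ge2c_0\tanh(d/4).\qquad\square
$$

### 5.2 Proof of Lemma 4.2

As $t_1\downarrow0$,
$$
\int_{t_1}^\infty\log(1+\lambda/t)\frac{dt}t=\tfrac12\log^2(\lambda/t_1)+\frac{\pi^2}6+o(1).
$$
The matrices $B$ and $B_0=S\oplus C$ have the same determinant, so
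$$
\|\log B\|_{\rm F}^2-\|\log B_0\|_{\rm F}^2=2\int_0^\infty\log\frac{\det(B+tI)}{\det(B_0+tI)}\,\frac{dt}t .
$$
The Schur complement of $S+tI$ in $B+tI$ is $C+tI+tAS(S+tI)^{-1}A^\top$. By concavity of $\log\det$, the logarithm in the integral is at most $t\operatorname{Tr}[ASA^\top]/\{(s_1+t)(s_2+t)\}$. Finally, $\int_0^\infty\{(s_1+t)(s_2+t)\}^{-1}dt=1/L(s_1,s_2)$. $\square$

### 5.3 Proof of Lemma 4.3

Put $s=e^{-b(u)}$ and $a=e^{u/2}$. The definition of $b$ gives
$$
s=\frac{a(\omega-a)}{\omega a-1},\qquad1-s=\frac{a^2-1}{\omega a-1},\qquad a^2-s=\omega a(1-s),\tag{5}
$$
$$
b'(u)=\frac{\omega(1+a^2)-2a}{2(\omega-a)(\omega a-1)}=\frac1{10-4\sqrt6\cosh(u/2)}-\frac12 .\tag{6}
$$
Thus $b$ has nonnegative Taylor coefficients, and $b'(0)=2+\sqrt6$. Squaring the last identity in (5) shows that
$$
R(\lambda):=2(1-1/\lambda)(\lambda-s^2)-(1-s)^2=\frac2\lambda(\lambda-a^2)(\lambda-s^2/a^2).\tag{7}
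$$

**Step 1: a pointwise inequality.** Let $\lambda>\Lambda(\mu,C)$ and $M=\|\mu\|^2$. We claim that
$$
M^2+\frac{6s(\lambda-1)}{\lambda-s}M\le R(\lambda).\tag{8}
$$
Since $\lambda>1\ge s^2/a^2$, (7) and (8) give $\lambda\ge a^2$, which proves part 1.

For $q=q_0+\gamma^\top h+\langle Q,hh^\top-I\rangle$ with $Q$ symmetric,
$$
\begin{aligned}
\mathrm E_{\mathcal N(\mu,C)}q^2&=(q_0+m_q)^2+v_q,\\
m_q&=\gamma^\top\mu+\langle Q,C-I+\mu\mu^\top\rangle,\\
v_q&=(\gamma+2Q\mu)^\top C(\gamma+2Q\mu)+2\operatorname{Tr}[QCQC].
\end{aligned}\tag{9}
$$
We may take $C=\operatorname{diag}(c_j)$. Then $c_j\ge s$, and the choice $q=h_j^2-1$ shows that $c_j^2<\lambda$. Taking $q_0=1/\lambda$ and using $t^2\ge2t-1$, we obtain
$$
2m_q+v_q-\lambda(\|\gamma\|^2+2\|Q\|_{\rm F}^2)\le1-1/\lambda.\tag{10}
$$
For $t_1,t_2\ge0$, choose
$$
\gamma_j=\frac{\mu_j}{\lambda-c_j^2}+t_1\mu_j,\qquad Q=\operatorname{diag}\Big(\frac{c_j-1}{2(\lambda-c_j^2)}\Big)+t_2\mu\mu^\top .
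$$
The left side of (10) becomes
$$
\begin{aligned}
&\sum_j\frac{(1-c_j)^2}{2(\lambda-c_j^2)}+\sum_j\mu_j^2\Big\{\frac{c_j(\lambda-c_j)}{(\lambda-c_j^2)^2}+2t_2M\frac{\lambda+c_j^2}{\lambda-c_j^2}\Big\}\\
&\quad+(t_1+2t_2M)^2\mu^\top C\mu+2t_2^2(\mu^\top C\mu)^2-\lambda t_1^2M-2\lambda t_2^2M^2 .
\end{aligned}
$$
Since $(1-c)^2=L(c,1)^2\log^2c$ and $\sum_j\log^2c_j=\log^2s$, the first sum is at least $(1-s)^2/\{2(\lambda-s^2)\}$.

All other terms are nondecreasing in each $c_j\in(0,\sqrt\lambda)$. This is clear except for $c(\lambda-c)/(\lambda-c^2)^2$, whose logarithmic derivative is
$$
\frac1c+\frac{4c}{\lambda-c^2}-\frac1{\lambda-c}.
$$
The first term dominates the last if $c\le1/2$. The second does so if $c>1/2$, because then $\lambda(4c-1)\ge3c^2$. We may therefore replace every $c_j$ by $s$ in these terms.

If $M=0$, this proves (8). Otherwise put $\Delta_j=\lambda-s^j$ and $\Xi=\Delta_2-2s\lambda M/\Delta_1$, and choose $t_2=t/M$ and $t_1=2st/\Delta_1$. For all $t\ge0$ we get
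$$
\frac{s\Delta_1M}{\Delta_2^2}+\frac{2tM(\lambda+s^2)}{\Delta_2}-2t^2\Xi\le\frac{R(\lambda)}{2\Delta_2}.
$$
Hence $\Xi>0$. Maximizing over $t$ and multiplying by $2\Xi$ gives
$$
M^2+\frac{2sM}{\Delta_1\Delta_2}\{\Delta_1^2+\lambda R(\lambda)\}\le R(\lambda).
$$
The expression in braces equals $3(\lambda-1)\Delta_2$, which proves (8).

**Step 2: averaging over $x$.** If $w=0$, then (8) forces $Ax=0$ and part 2 is trivial. Assume $w>0$, and put
$$
U=u+w,\quad \zeta=e^w-1,\quad e_0=1-e^{-u},\quad Y=\|Ax\|^2,\quad Z=e^{-u}\Lambda(Ax,C)-1.
$$
Then $Z\ge0$ and $\mathrm EZ\le\zeta$. We show that
$$
\mathrm EY\le\alpha\zeta e^{-w/(2U)}+s^2\zeta^2,\qquad\text{where }\alpha=(1-s)b'(u).\tag{11}
$$

We first record an averaging rule. If $Y\le k_1Z'+k_2Z'^2$ with $Z'\ge0$, $k_1\ge0$ and $k_2>0$, then
$$
\mathrm EY\le k_1\mathrm EZ'+3k_2(\mathrm EZ')^2.\tag{12}
$$
To see this, let $G$ be the concave inverse of $t\mapsto k_1t+k_2t^2$. The function $G(y)/y=1/\{k_1+k_2G(y)\}$ is convex and decreasing. As $Y$ is a nonnegative normal quadratic form, $\mathrm EY^2\le3(\mathrm EY)^2$. Jensen's inequality under the size-biased law of $Y$ gives $\mathrm EZ'\ge\mathrm EG(Y)\ge G(3\mathrm EY)/3$, which is (12).

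If $u=0$, then (8) gives $Y\le Z^2/3$, and (11) follows. Let $u>0$. Drop $M^2$ from (8), insert (7), and expand in partial fractions. This gives
$$
Y\le\alpha Z-\alpha_1\frac{Z^2}{Z+e_0}+\frac{s^2}{3a^2}\frac{Z^2}{1+Z},
$$
where the coefficients are identified through (5) and (6):
$$
\frac{(a^2-s)(a^2-s^2/a^2)}{3s(a^2-1)}=\alpha,\qquad
\alpha_1=\frac{(1-s)(1-s^2/a^2)}{3se_0}=\frac{\alpha}{3\{\omega(a+1/a)-2\}}\ge\frac{2\alpha}3 .
$$
Let $t=\zeta/(\zeta+e_0)$, so that $te_0=\zeta(1-t)$. Since $Z^2/(Z+e_0)\ge2tZ-t^2(Z+e_0)$, we have $Y\le k_0+k_1Z+s^2Z^2/3$ with
$$
k_0=\tfrac23\alpha t^2e_0,\qquad k_1=\alpha\{1-\tfrac23(2t-t^2)\}\ge\alpha/3 .
$$
Apply (12) to $Z'=Z+k_0/k_1$, noting that $k_0/k_1\le2t^2e_0\le\zeta/2$. We obtain
$$
\mathrm EY\le\alpha\zeta(1-\tfrac23t)+s^2\zeta^2+5s^2e_0\zeta t^2 .
$$
Now $\alpha\ge s\,b(u)b'(u)\ge(2+\sqrt6)^2se_0$, so $5s^2e_0\le0.26\alpha$. Moreover, $1-\frac23t+0.26t^2\le e^{-t/2}$ on $[0,1]$, and $t=(e^U-e^u)/(e^U-1)\ge w/U$ by convexity. This proves (11).

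**Step 3: the first term of (11).** Put $J=b^2$ and $L_0=L(s,e^{-r(w)})$. We show that
$$
2\alpha\zeta e^{-w/(2U)}/L_0\le J(U)-J(u)-J(w).\tag{13}
$$
Jensen's inequality gives $L_0\ge L(s,1)e^{-\vartheta r(w)}$, where
$$
\vartheta=\frac1{1-s}-\frac1{b(u)}\le\min\Big\{1,\frac12+\frac{b(u)}{12}\Big\}\le\frac12+\frac54u .
$$
The last step uses the convexity of $b$ and $b(0.4)<6$. We also have $2\alpha/L(s,1)=J'(u)$ and $\zeta\le we^{0.52w}$. The convex function $r(w)/w$ equals $3.712\ldots$ at $0$ and $5.484\ldots$ at $u_*$, so it is at most $3.72+4.4w$. The left side of (13) is therefore at most
$$
J'(u)\,w\exp\Big[w\Big\{(3.72+4.4w)\big(\tfrac12+\tfrac54u\big)+0.52-\frac1{2U}\Big\}\Big].
$$

For the right side, write $10-4\sqrt6\cosh(t/2)=d_0(1-d_1t^2-d_2t^4-\cdots)$. All $d_j$ are positive and $d_1>6$. By (6), $(1-6t^2)b'(t)$ has nonnegative Taylor coefficients, so $(1-6t^2)J'(t)/t$ is nondecreasing. Note also that $6u_*^2<1$. For $0<t\le w$ and $y=6t(u+t)$, it follows that
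$$
J'(u+t)-J'(t)\ge J'(u)\frac{(1-6u^2)(1+y)}{\{1-6(u+t)^2\}(1-6t^2)}\ge J'(u)\frac{1+y}{(1-y)^2}\ge J'(u)e^{3y}.
$$
Integrating over $t$ and using Jensen's inequality, the right side of (13) is at least $J'(u)\,w\,e^{w(9u+6w)}$.

It remains to compare the exponents. Since $uw\le U^2/4$ and $U<0.406$,
$$
(3.72+4.4w)\big(\tfrac12+\tfrac54u\big)+0.52-9u-6w\le2.38-3.24U\le\frac1{2U}.
$$
The last inequality holds because $2\sqrt{1.62}>2.38$. This proves (13).

**Step 4: the second term of (11).** Since $L_0\ge(se^{-r(w)})^{1/2}$, it suffices to show that
$$
r(w)^2+2e^{r(w)/2}(e^w-1)^2\le b(w)^2\qquad(0<w<u_*).\tag{14}
$$
After division by $w^2$, both sides are increasing, because their Taylor coefficients are nonnegative. Direct evaluation gives the following bounds.

| $w$ | 0 | 0.15 | 0.20 | 0.25 | 0.30 | 0.35 | $u_*$ |
|---|---|---|---|---|---|---|---|
| left side$/w^2$, at most | | 19.71 | 21.66 | 24.14 | 27.40 | 31.9 | 39.4 |
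| right side$/w^2$, at least | 19.79 | 22.03 | 24.20 | 27.78 | 34.2 | 48.6 | |

Each upper entry is smaller than the lower entry in the preceding column, which proves (14). Adding (13) and (14) and using (11) proves part 2. $\square$

### 5.4 A uniform law of large numbers

For a polynomial $f$, let $\|f\|$ be its $L^2$ norm under the standard normal law. At bounded degree, all its higher moments are controlled by $\|f\|$ through hypercontractivity. For $\deg f\le4$, define
$$
\|f\|_*=\inf\Big\{\sum_l\|q_l\|\,\|q_l'\|:\ f=\sum_lq_lq_l',\ \ \deg q_l,\deg q_l'\le2\Big\}.
$$
Then $\|f\|=O(\|f\|_*)$, and $\|q\|_*\le\|q\|$ for quadratic $q$.

Two consequences of the Hermite generating function will be used. First, $H_j(\mu+Mg)$ is a linear combination of symmetrized tensor products of $M^{\otimes i}H_i(g)$ with copies of $\mu$ and of $MM^\top-I$. Hence, if $\deg f\le4$ and $\|MM^\top-I\|_{\rm F}=O(1)$,
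$$
\|f(\mu+M\,\cdot)\|=O\big((1+\|\mu\|)^4\|f\|\big).\tag{15}
$$
Second, for $q$ as in (9),
$$
\begin{aligned}
q^2=\|q\|^2&+\langle2q_0\gamma+4Q\gamma,H_1\rangle+\langle2q_0Q+\gamma\gamma^\top+4Q^2,H_2\rangle\\
&+2\langle\gamma\otimes Q,H_3\rangle+\langle Q\otimes Q,H_4\rangle .
\end{aligned}\tag{16}
$$
Polarization and the singular value decomposition then give $\|\langle A,H_j\rangle\|_*=O(\|A\|_{\rm nuc})$ for the matrix shapes of Subsection 3.2. Also $\|\langle A,H_j\rangle\|^2\le j!\,\|A\|_{\rm F}^2$.

**Lemma 5.1.** Let $g_1,\dots,g_n$ be independent standard normal vectors of dimension $p$ or $2p$. Suppose that $p\to\infty$ and $n/p^2\to\infty$. For every fixed $l$,
$$
\sup\Big|\frac1n\sum_i\Psi(f_1(g_i),\dots,f_l(g_i))-\mathrm E\Psi(f_1,\dots,f_l)\Big|\to0\tag{17}
$$
in probability. The supremum is over all 1-Lipschitz $\Psi$ and all $f_j$ with $\|f_j\|_*\le1$.

*Proof.* Let $\Phi(g)\in\mathbb R^{p_2}$, with $p_2\asymp p^2$, list an orthonormal basis of the polynomials of degree at most two. Put $\hat\Sigma=n^{-1}\sum_i\Phi(g_i)\Phi(g_i)^\top$.

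We use [25, Corollary 2]. It states that for $n\ge2p_2$ i.i.d. centered isotropic vectors $X_i\in\mathbb R^{p_2}$ whose one-dimensional marginals have bounded eighth moments, the sample covariance is within
$$
O\Big(n^{-1}\max_i\|X_i\|^2+\sqrt{p_2/n}\Big)
$$
of $I$ in operator norm, with probability at least $1-1/p_2$. Apply it to $X_i=\epsilon_i\Phi(g_i)$, where the $\epsilon_i$ are random signs.

We have $\|\Phi(g)\|^2=O(p^2+(\|g\|-\mathrm E\|g\|)^4)$, so $\mathrm E\max_i\|X_i\|^2=O(p^2+\sqrt n)$. On the exceptional event, use the Cauchy–Schwarz inequality and $\mathrm E\|\hat\Sigma-I\|_{\rm F}^2=O(p_2^2/n)$. Thus $\mathrm E\|\hat\Sigma-I\|\to0$, and by desymmetrization
$$
\mathrm E\Big\|n^{-1}\sum_i\epsilon_i\Phi(g_i)\Phi(g_i)^\top\Big\|\to0 .
$$
This bounds the Rademacher complexity of $\{f:\|f\|_*\le1\}$.

By the vector contraction inequality [21], composition with a fixed 1-Lipschitz $\Psi$ multiplies this complexity by at most $\sqrt2\,l$. Symmetrization gives (17) for fixed $\Psi$. To make it uniform, take a finite uniform net of the functions $\Psi$ with $\Psi(0)=0$ on a ball of radius $R$. The error outside the ball is controlled by the single function $(\|\cdot\|-R)_+$, whose expectation is $O(1/R)$. $\square$

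For a clean observation $z_i=R_iV^{1/2}U_i$, put $g_i=\chi_iU_i$. The pairs $(g_i,g_i')$ are independent and standard normal. From now on we work on an event of probability $1-o(1)$ on which (17) is bounded by a deterministic $o(1)$ for each $l$, both for these pairs and for all $N$ vectors $g_i'$. The rest of the upper bound is deterministic. In particular, $\Gamma$ may depend on the data. Put
$$
M=\sqrt p\,\Gamma V^{1/2}/\|\Gamma V^{1/2}\|_{\rm F},\qquad B_\Gamma=MM^\top .
$$

Call $y_1,\dots,y_N$ *$B$-typical* if there is an index set $\mathcal I$ with $|\mathcal I|\ge(1-\varepsilon_m-o(1))N$ for which (17) holds, with averages over $\mathcal I$ and expectations under $\mathcal N(0,B)$.

**Lemma 5.2.** If $\|B_\Gamma-I\|_{\rm F}\le K$, then $(y_i^\sigma)$ is $\{(1-\sigma^2)B_\Gamma+\sigma^2I\}$-typical.

*Proof.* For clean $i$, we have $y_i^\sigma=y_i(\varrho_i)$, where
$$
y_i(\varrho)=\sqrt{1-\sigma^2}\,\varrho Mg_i+\sigma g_i',\qquad
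\varrho_i^{-2}=1+g_i^\top(M^\top M-I)g_i/\|g_i\|^2 .
$$
The matrix $M^\top M-I$ has trace zero and Frobenius norm at most $K$. By (17) and Markov's inequality, all but $o(n)$ clean indices have $|\varrho_i-1|\le p^{-3/4}$. Let $\mathcal I$ consist of these indices.

At the three nodes $\varrho\in\{1,1\pm p^{-1/2}\}$, the covariance of $y_i(\varrho)$ is within $O(1)$ of $I$ in Frobenius norm. For quadratic $q$, (15) and (17) therefore bound the empirical $L^2$ norm of $q(y_i(\varrho))$ at these nodes by $O(\|q\|)$. Quadratic interpolation in $\varrho$ shows that $q(y_i(\varrho_i))-q(y_i(1))$ has empirical $L^2$ norm $O(p^{-1/4}\|q\|)$ on $\mathcal I$. Consequently $f(y_i(\varrho_i))-f(y_i(1))$ has empirical $L^1$ norm $O(p^{-1/4}\|f\|_*)$.

Now apply (15) and (17) to the points $y_i(1)$. Deleting $o(n)$ of them is harmless, since (17) applied to $(|f|-R)_+$ gives uniform integrability. $\square$

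### 5.5 Analysis of the refinement

We first record a property of the filter. Given an index set $\mathcal I$ and $\delta_0>0$, call a round *critical* if
$$
\langle A,T\rangle\le(\delta_0N)^{-1}\sum_{i\in\mathcal I}|\langle A,\xi_i\rangle| .\tag{18}
$$
If the filter runs to completion, its last round is critical. In a noncritical round, at most a fraction $\delta_0$ of the removed weight comes from $\mathcal I$. Hence *$\mathcal I$ loses weight at most $\delta_0N$ before the first critical round.*

**Lemma 5.3.** Fix $K\ge1$, $\bar\varepsilon<1/3$ and $\delta>0$. Suppose that $\|B-I\|_{\rm F}\le K$, $B\succeq I/K$, $\varepsilon_m\le\bar\varepsilon$, and the input is $B$-typical. If $\eta$ is sufficiently small and then $p$ is sufficiently large, $d(B,\hat B)\le b^*(\varepsilon_m)+\delta$.

*Proof.* Implied constants depend only on $K$ and $\bar\varepsilon$. Put $\beta=1-\varepsilon_m$, and let $P_N$ denote the empirical mean over all $N$ inputs.

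**Step 1: most levels reveal little that is new.** At level $t$, let $\mathcal G_t$ be the space of symmetric matrices whose compression to $W_t^\perp$ lies in $\mathcal D_t$. Let $E_t$ be the component of $B-I$ orthogonal to $\mathcal G_t$. By (4), every unit element of $\mathcal G_t$ is within $\iota$ of $\mathcal G_{t+1}$. Therefore
$$
\|E_t-E_{t+1}\|_{\rm F}^2\le\|E_t\|_{\rm F}^2-\|E_{t+1}\|_{\rm F}^2+2\iota K^2 .
$$
The blocks of $B$ between $W_t$ and $W_{t+1}\ominus W_t$ are disjoint and off the diagonal, so their squared Frobenius norms sum to at most $K^2$. Thus, at all but $O(\eta^{-2})$ levels, both this block and $E_t-E_{t+1}$ have Frobenius norm at most $\eta$. Fix such a level and put $\mathcal H=(W^+)^\perp$.

Obtain $B'$ from $B$ by deleting this block and its transpose, and replacing $E_t$ by $E_{t+1}$. Then $\|B-B'\|_{\rm F}\le2\eta$. Hence $d(B,B')$ and the total variation distance between the two normal laws are $O(\eta)$. Under $\mathcal N(0,B')$,
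$$
x\sim\mathcal N(0,S),\qquad h\mid x\sim\mathcal N(Ax,C'),\qquad C'=I+D+E,
$$
where $D\in\mathcal D$, $A$ maps into $\mathcal H$, and $E=E_{t+1}-ASA^\top$ is supported on $\mathcal H$.

The point $(S,D)$ lies in the ball used for fitting. The Frobenius norms of $A$ and $E$ are $O(1)$, and $C:=I+E\succeq I/(2K)$. By (3), (4) and $E_{t+1}\perp\mathcal D^+$, every unit $F\in\mathcal F$ satisfies
$$
\langle F,E\rangle=O(\iota),\qquad|\langle F,X\rangle|\le\iota^2\|X\|_{\rm nuc}\quad\text{for $X$ supported on }\mathcal H.\tag{19}
$$

**Step 2: the extremal polynomials are nearly orthogonal to the collected directions.** For $\mu\in\mathcal H$, write $\Lambda(\mu)=\Lambda(\mu,C)$, computed on $\mathcal H$. Put $\mu_c=Ax_c$. If $\|\mu_c\|\le1/\eta$ and $\Lambda(\mu_c)\ge1+\eta$, let $q_c$ be a maximizer in the definition of $\Lambda(\mu_c)$ with $\|q_c\|=1$. Otherwise let $q_c=1$.

For a maximizer, differentiating (9) in $Q$ gives
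$$
\Lambda(\mu)Q=\tfrac12(q_0+m_q)(E+\mu\mu^\top)+\operatorname{sym}\{C(\gamma+2Q\mu)\mu^\top\}+CQC .
$$
Here $CQC-Q=EQ+QE+EQE$ has nuclear norm $O(1)$. By (19), the matrix $Q$ of every $q_c$ thus satisfies
$$
\langle F,Q\rangle=O(\iota\eta^{-5})=O(\eta^3)\qquad\text{for unit }F\in\mathcal F.\tag{20}
$$

Fix a test $\varphi$, and let $\pi_i$ be the weights when its filter stops. Then
$$
\sum_{c,j}\|T^{(k)}_{cj}\|_{\rm F}\le\eta^{-2},\qquad\sum_{c,j}\|T_{cj}-T_{cj}^{(k)}\|\le\eta^{-2}k^{-1/2}\le\eta .
$$
Expand $q_c^2$ by (16) and pair its coefficients with the $T_{cj}$. The terms with $j=1$ vanish, because $T_{c1}\in W^+$. For $j\ge2$, the parts $T_{cj}^{(k)}$ have rows in $\mathcal F$, so they contribute $O(\eta^{-2}\eta^3)$ by (19) and (20). The remainders contribute $O(\eta)$, because each coefficient is a rank-one matrix of bounded norm in the relevant shape. Therefore
$$
\frac1N\sum_i\pi_i\Upsilon(y_i)\le P_N\varphi+O(\eta),\qquad\Upsilon(y):=\varphi(y)\sum_c\psi_c(x)q_c(h)^2.\tag{21}
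$$

**Step 3: the filter preserves the clean points.** For a family $(A_{cj})\in\mathcal A$, put $f_c=\sum_j\langle A_{cj},H_j(h)\rangle$. Then $\|f_c\|=O(1)$ and $\|f_c\|_*=O(\sqrt k)$. Conditioning on $x$ and using (15) gives $\mathrm E_B\sum_c\psi_c|f_c|=O(1)$. This bound does not depend on $k$, on $\dim W$, or on the number of indices $c$.

Typicality transfers the bound to the average over $\mathcal I$. To see this, use the Lipschitz majorant $\sum_c\{\psi_c\min(|f_c|,R)+(|f_c|-R)_+\}$, with $R$ equal to the number of indices $c$. By (18), $\mathcal I$ has lost weight $O(\eta^2N)$ when the filter stops.

Let $\tilde\Upsilon$ be $\Upsilon$ with each $q_c^2$ truncated at $\eta^{-1/2}$. By typicality, the left side of (21) is at least $\beta\mathrm E_B\tilde\Upsilon-O(\eta^{3/2})$. Replacing $B$ by $B'$ costs $O(\eta^{1/2})$. Removing the truncation also costs $O(\eta^{1/2})$, since $\mathrm E_{B'}\sum_c\psi_cq_c^4=O(1)$. Thus
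$$
\beta\,\mathrm E_{B'}\Upsilon\le P_N\varphi+O(\eta^{1/2}).\tag{22}
$$

**Step 4: factorization.** Condition on $x$ in the support of $\psi_c$. In this step, error terms may carry a fixed power of $1+\|Ax\|$, which has bounded expectation.

The test $\varphi$ is a $\nu$-Lipschitz function of $h^\top Xh$, where $X=\frac12(e^{-D_{\theta'}}-e^{-D_\theta})$. By (1), $\|X\|=O(\iota)$, and $X$ is within $O(\iota)$ of a bounded element of $\mathcal D$ in Frobenius norm.

Let $h,h_t$ be $t$-correlated copies of $\mathcal N(Ax,C')$. The normal covariance identity gives
$$
\operatorname{Cov}(\varphi,q_c^2\mid x)=\int_0^1\mathrm E\big[\nabla\varphi(h)^\top C'\,\nabla q_c^2(h_t)\mid x\big]dt .
$$
By the Cauchy–Schwarz inequality, the integrand is $O(\nu)$ times the $L^2$ norm of $h^\top XC'(\gamma+2Qh_t)$. This quadratic polynomial has standard deviation $O(\|X\|)$. Its mean is $2t\langle X,Q\rangle+O(\|X\|)$, because $C'QC'-Q$ has bounded nuclear norm. By (20), the covariance is $O(\eta)$.

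Next, couple $h=Ax+C'^{1/2}g$ with $\tilde h=e^{D/2}g$. The difference $h^\top Xh-\tilde h^\top X\tilde h$ has mean $\langle X,E\rangle+O(\iota)=O(\iota)$. Its standard deviation is $O(\iota)$, since $\|C'^{1/2}-e^{D/2}\|_{\rm F}=O(1)$. So $\mathrm E[\varphi\mid x]$ changes by $O(\eta)$ when $B'$ is replaced by $S\oplus e^D$.

Finally, by (9), (1) and (20), $\mathrm E[q_c^2\mid x]$ is within $O(\eta)$ of $\mathrm E_{\mathcal N(\mu_c,C)}q_c^2$. The choice of $q_c$ makes the latter at least $\Lambda(\mu_c)-\eta-\eta\|\mu_c\|\Lambda(\mu_c)$. By (9) again, this is $\Lambda(Ax)-O(\eta)$.

Since $\sum_c\psi_c=1$ outside an event of probability $O(\eta^2)$, (22) yields
$$
\beta\,\mathrm E_{S\oplus e^D}[\varphi\,\Lambda(Ax)]\le P_N\varphi+O(\eta^{1/2})\qquad\text{for every test }\varphi.\tag{23}
$$

**Step 5: accuracy of the fit.** Put $U=-\log\beta+\eta^{1/4}$, which is bounded away from $u_*$ for small $\eta$. Taking $\varphi=\varphi_{\theta\theta}=1/2$ in (23) gives $\mathrm E\Lambda(Ax)\le e^U$. Define $u$ by $b(u)=\|\log C\|_{\rm F}$, and put $w=U-u$. By Lemma 4.3(1), $w\ge0$ and $\beta\Lambda\ge e^{-w}$. Hence (23) shows that a candidate within $\eta$ of $((S,D),w)$ is accepted.

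Let $\theta,\theta'$ be accepted. We have $\varphi_{\theta\theta'}+\varphi_{\theta'\theta}=1$ and
$$
\varphi_{\theta\theta'}f_\theta+\varphi_{\theta'\theta}f_{\theta'}\ge(1-1/\nu)\max(f_\theta,f_{\theta'}).
$$
Adding their acceptance inequalities gives $\int\max(f_\theta,f_{\theta'})\le1+O(1/\nu)$. Lemma 4.1, the inequality $\rho\le d$, and the convexity of $r^2$ now give
$$
\rho(e_\theta,e_{\theta'})^2\le r(w_\theta)^2+r(w_{\theta'})^2+O(1/\nu).\tag{24}
$$

Let $m_0$ be the minimum of (2) over the whole space $\mathcal S_{++}(W)\times\mathcal D$. By projection, it is attained in the ball. Move a minimizer to $(I,0)$ by an isometry, and put $v_\theta=(\log S_\theta,D_\theta)$ in these coordinates. First-order optimality provides probabilities $a_\theta$, supported on the candidates attaining the maximum, with $\sum a_\theta v_\theta=0$. Therefore
$$
2m_0+2\sum a_\theta r(w_\theta)^2=\sum a_\theta a_{\theta'}\|v_\theta-v_{\theta'}\|_{\rm F}^2\le\sum a_\theta a_{\theta'}\rho(e_\theta,e_{\theta'})^2 .
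$$
By (24), $m_0\le O(1/\nu)$. Restriction to the net costs $O(\eta)$, and so
$$
d(S,\hat S)^2+\|D-\hat D\|_{\rm F}^2\le r(w)^2+O(\eta^{1/4}).\tag{25}
$$

**Step 6: the total error.** Standardize $B'$ by $\hat S\oplus e^{\hat D}$. This changes $\mathrm E\|Ax\|^2$ by $O(\iota)$. The conditional covariance becomes $C+X$ with $X=D-\hat D$, up to $O(\iota)$ in Frobenius norm.

The resolvent formula for the derivative of the logarithm shows that $\log(C+X)=\log C+X+O(\iota)$ in Frobenius norm, since $\|X\|=O(\iota)$ and $\|E\|_{\rm F}+\|X\|_{\rm F}=O(1)$. Moreover, $\langle\log C,X\rangle=O(\iota)$ by (19), since $\log C-E$ has bounded nuclear norm.

Apply Lemma 4.2 with $s_1=e^{-r(w)}-O(\eta^{1/8})$ and $s_2=e^{-b(u)}-O(\iota)$. With (25) and Lemma 4.3(2), this gives
$$
\begin{aligned}
d(B',\hat S\oplus e^{\hat D})^2&\le b(u)^2+r(w)^2+\frac{2\,\mathrm E\|Ax\|^2}{L(e^{-b(u)},e^{-r(w)})}+O(\eta^{1/8})\\
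&\le b(U)^2+O(\eta^{1/8}).
\end{aligned}
$$
The exceptional levels of Step 1 form a fraction $O(\eta)$ of all levels, and their estimates are within distance $O(1)$ of $B$. By geodesic convexity, $d(B,\hat B)$ is at most the average error over the levels. This is at most $b^*(\varepsilon_m)+O(\eta^{1/16})$. $\square$

### 5.6 Proof of Theorem 4.1

Assume $\delta\le1$, choose $\eta$ by Lemma 5.3, and write $B=B_\Gamma$. Since $\operatorname{Tr}B=p$, the potential $-\log\det B$ is nonnegative. Initially it is at most $p\log\operatorname{cond}V$. An update along $D$ with $\|D\|_{\rm F}=1$ changes it by
$$
p\log\Big(1-\frac{\langle D,B\rangle}{4p}\Big)-\log\det(I-D/4)\le-\frac14\langle D,B-I\rangle+\frac1{16}.
$$
We shall show that every update has $\langle D,B-I\rangle\ge1/2$. This gives the stated bound on the number of updates.

**Medians.** Put $\delta_0=1/100$. For nonzero $X\succeq0$, a Chernoff bound gives $P(g^\top Xg\le t\operatorname{Tr}X)\le\sqrt{et}$. Combine this with Markov's and Chebyshev's inequalities, and apply (17) to Lipschitz majorants of indicators. We find an absolute constant $\tau$ such that, for every such $X$ and every symmetric $X'$, each of
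$$
\tau^{-1}\operatorname{Tr}X\le g_i^\top Xg_i\le\tau\operatorname{Tr}X,\qquad|g_i^\top X'g_i-\operatorname{Tr}X'|\le\tau\|X'\|_{\rm F}
$$
fails for at most $\delta_0N$ clean indices. Also, the average of $q(g_i)^2$ over the clean indices is at most $2\|q\|^2$ for every quadratic $q$.

For clean $i$, we have $\bar y_i=\varrho_iMg_i$ with $\varrho_i^2=p/\|Mg_i\|^2$. For $\|D\|_{\rm F}=1$,
$$
\langle D,\bar y_i\bar y_i^\top-B\rangle=\varrho_i^2\,g_i^\top X'g_i,\qquad X'=M^\top\big(D-p^{-1}\langle D,B\rangle I\big)M,
$$
where $\operatorname{Tr}X'=0$ and $\|X'\|_{\rm F}\le2\|B\|$. Hence, for unit $v$ and $D$, each of
$$
\tau^{-2}\le\frac{(v^\top\bar y_i)^2}{v^\top Bv}\le\tau^2,\qquad|\langle D,\bar y_i\bar y_i^\top-B\rangle|\le2\tau^2\|B\|\tag{26}
$$
fails for at most $2\delta_0N$ clean indices. As $n>2N/3$, the medians over all observations obey (26) too.

Let $\mathcal I$ be the set of clean indices with $\varrho_i^2\le\tau$. At the first critical round of the filter in (a) or (b), the indices of $\mathcal I$ that satisfy a given instance of (26) retain weight at least $n-4\delta_0N\ge N/2$.

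**Stage (a).** By (26), an update here has $v^\top Bv\ge2$. Suppose that there is no update. Then every vector $v$ produced by the filter has $v^\top Bv\le2\tau^4$. At the first critical round, evaluate $T$ at a leading eigenvector of $B$ and use (18):
$$
\tfrac12\tau^{-2}\|B\|\le\lambda_1(T)\le2\tau\delta_0^{-1}v^\top Bv .
$$
Thus $\|B\|\le K_1:=8\tau^7/\delta_0$.

**Stage (b).** Now $\|B\|\le K_1$, so an update has $\langle D,B-I\rangle\ge1$ by (26). If there is no update, every $D$ produced by the filter has $|\langle D,B-I\rangle|\le4\tau^2K_1+1$. At the first critical round, evaluate $T$ in the direction of $B-I$:
$$
\tfrac12\big(\|B-I\|_{\rm F}-2\tau^2K_1\big)_+^2\le\lambda_1(T)\le\delta_0^{-1}\big\{2\langle D,B-I\rangle^2+32\tau^2K_1^2\big\}.
$$
This bounds $\|B-I\|_{\rm F}$ by an absolute constant, which we take as $K_2$.

**Stage (c).** Lemmas 5.2 and 5.3 apply to $B_0=(1-\sigma_0^2)B+\sigma_0^2I$ and give $d(B_0,\hat B)\le b_1$. If an update occurs, then $v^\top B_0v\le1/2$. Hence $v^\top Bv\le1/2$, as required. Otherwise $B_0\succeq\frac12e^{-2b_1}I=2\sigma_0^2I$, so $B\succeq\sigma_0^2I$.

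**Stage (d).** Lemmas 5.2 and 5.3 now apply to $B$ itself. Since $V\propto\Gamma^{-1}B\Gamma^{-\top}$,
$$
d(V,\hat V)\le d(B,\hat B)\le b^*(\varepsilon_m)+\delta.\qquad\square
$$

### 5.7 Proof of Theorem 4.2

**Construction of $F$.** Put $\beta=1-\varepsilon$, and choose $e^{-b^*(\varepsilon)}<t<s<e^{-b_0}$. With $G$ standard normal, consider the functional
$$
\mathcal L(f)=\mathrm Ef(G)-\beta\,\mathrm Ef(\sqrt t\,G),
$$
and put $m_j=1-\beta t^j$. Its Gram matrices on $\{1,x^2\}$ and $\{x,x^3\}$ have determinants
$$
2m_0m_2-\beta(1-t)^2\qquad\text{and}\qquad3\{2m_1m_3-3\beta t(1-t)^2\}.
$$
The first equals $\beta R(1/\beta)$, with $t$ in place of $s$ in (7). It is positive because $\log(1/t)<b^*(\varepsilon)$. The second is positive because $m_1\ge1-t$ and $m_3\ge1-t^3\ge3t(1-t)$.

So $\mathcal L$ is positive on squares of nonzero polynomials of degree at most three. By Gaussian quadrature, it agrees up to degree seven with a positive measure $F_0$ that has four atoms and mass $\varepsilon$. The law $\beta\mathcal N(0,t)+F_0$ therefore has seven standard normal moments.

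Let $X$ have this law, independently of $G$, and put $a=(s-t)/(1-t)$. The law $F$ of $\sqrt{1-a}\,X+\sqrt a\,G$ has the stated form and the same seven moments. Its components have variances below one, so its chi-square divergence $\chi^2$ from $\mathcal N(0,1)$ is finite.

**Part 1.** We use the moment argument of [3]. Let $\ell_v$ be the density of $P_v^F$ with respect to $P_0=\mathcal N(0,I)$. Expansion in Hermite polynomials, as in [9], gives
$$
|\mathrm E_0(\ell_v-1)(\ell_{v'}-1)|\le\chi^2|v^\top v'|^8 .
$$
For independent uniform $v,v'$ and integer $l\ge1$, we have $\mathrm E(v^\top v')^{16l}\le(16l/p)^{8l}$. The Cauchy–Schwarz inequality in $L^2(P_0^{\otimes2l})$ then gives, for every query $f$,
$$
\mathrm E_v(\mathrm E_{P_v^F}f-\mathrm E_0f)^{2l}\le\{\chi^2(16l/p)^4\operatorname{Var}_0f\}^l .
$$
Choose $l\asymp pN^{-1/4}$ with $4N\chi^2(16l/p)^4\le e^{-2}$. Except on a set of $v$ of probability $e^{-2l}$, the squared difference of the two means is at most $\operatorname{Var}_0f/(4N)$. In that case $\mathrm E_0f$ is a valid answer.

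Let the oracle answer $\mathrm E_0f$ whenever this is valid. With at most $e^l$ queries, the output coincides, with probability $1-o(1)$, with a matrix $\hat V$ that is independent of $v$. Since $\det\hat V=1$, we have $\mathrm E_v(v^\top\hat Vv)^{-p/2}=1$. Markov's inequality gives $v^\top\hat Vv\ge1-o(1)$ with probability $1-o(1)$. On that event,
$$
\lambda_1(V_v^{-1}\hat V)\ge\frac{v^\top\hat Vv}{v^\top V_vv}\ge\frac{1-o(1)}s>e^{b_0}.
$$
Averaging over $v$ proves the claim.

**Part 2.** Rotate the data by a Haar orthogonal matrix, run the estimator, and rotate the result back. This makes the estimator orthogonally equivariant in law. Let $X=\log\hat V$ if the norm of this matrix is at most $b_0+\log(1/s)$, and let $X=0$ otherwise.

The matrix $X$ is bounded and has trace zero. When $\hat V$ is accurate,
$$
v^\top Xv\le\log(v^\top\hat Vv)\le b_0+(1-1/p)\log s,
$$
which is negative and bounded away from zero for large $p$. Invariance under the stabilizer of $v$ gives
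$$
\mathrm EX=-c_p\Big\{vv^\top-\frac{I-vv^\top}{p-1}\Big\},\qquad\liminf c_p>0 .
$$
By the matrix Hoeffding inequality [26], an average of $j$ independent bounded symmetric matrices deviates from its mean by $O_P(\sqrt{(\log p)/j})$ in operator norm. With $j=\lceil\log^2p\rceil$, the lowest eigenvector of the average of the matrices $X$ is therefore consistent for $\pm v$. $\square$

### 5.8 Proofs of Corollary 4.1 and Proposition 4.1

In an i.i.d. contaminated sample, $\varepsilon_m\to\varepsilon$ in probability. Conditioning on which observations are clean and applying Theorem 4.1 gives the upper bound in the corollary. Conversely, suppose that a polynomial-time estimator has asymptotic maximum bias below $b^*(\varepsilon)$. By Theorem 4.2(2), $v$ can then be recovered in polynomial time from $O(p^\theta\log^2p)$ observations. This contradicts Condition 2.1.

For the proposition, replace the refinement in stage (d) by a single fitting step with $W=\mathbb R^p$ and $\mathcal D=\{0\}$. Every log-likelihood ratio of two candidates is a quadratic polynomial of norm $O(1)$. Typicality therefore gives $(1-\varepsilon_m)\mathrm E_B\varphi\le P_N\varphi+o(1)$, uniformly over the tests. So a candidate near $(B,-\log(1-\varepsilon_m))$ is accepted. The derivation of (25) does not depend on $\dim W$, and it gives the bound $r(-\log(1-\varepsilon))$ as $\eta\to0$. The strict inequality follows from (14). $\square$

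## 6 Concluding remarks

For centered elliptical data with added outliers and sample size $p^\theta$, $2<\theta<4$, the curve $b^*$ can be approached in polynomial time. It cannot be improved with polynomially many statistical queries or, under Condition 2.1, by any polynomial-time estimator. In the least favorable model, the identity is already the correct shape on a subspace of dimension $p-1$. The lower bound thus also covers polynomial-time shrinkage estimators whose target is almost exactly right.

The results have several limitations. The proposed estimator is a theoretical construction: the degree of its running time is absolute, but the constant factor and the required dimension grow extremely fast as $\delta\to0$. We do not claim that it is linearly equivariant, or that it is itself a statistical query estimator. Proposition 4.1 gives only an upper bound on the unrestricted minimax bias. The optimal curves for replacement contamination, for an unknown center, and for sample sizes of order $p^4$ or more are not determined here.
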